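\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fo}{\mathcal{F}_{opt}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm F}}
\newcommand{\rn}[1]{\|#1\|_{\mathrm{row}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Optimal Feature Selection for $k$-means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many of the original features are needed to preserve the $k$-means objective. For data of rank $\rho\ge k$ and $k\le r\le c\rho^2$, the smallest relative error with which $r$ rescaled features preserve the cost of every $k$-partition is, in the worst case,
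\[
\Theta\Big(\tfrac1r\sqrt{k\rho\,\ln\big(1+\min\{k,\,r/\rho\}\big)}\Big).
\]
A randomized polynomial time algorithm attains this error. It improves on the known bound of $O(k/\epsilon^2)$ features whenever $\rho=o(k/\epsilon^2)$. For unrestricted rank, we prove that $\Omega(k/\epsilon^2)$ features are necessary, even if one only asks that the optimal clustering of the reduced data be a $(1+\epsilon)$-approximation.
\end{abstract}

\section{Introduction}

Feature selection replaces a high dimensional dataset by a few of its own coordinates. Unlike a random projection, it leaves features that have a meaning and that can be measured without measuring all the others. For $k$-means clustering, the basic question is how many features must be kept to reach a given accuracy.

Boutsidis, Mahoney and Drineas~\cite{BMD09} obtained a $(3+\epsilon)$-approximation from $O(k\log k/\epsilon^2)$ sampled features; see also~\cite{BZMD15}. Boutsidis and Magdon-Ismail~\cite{BM13} brought in the spectral sparsification theorem of Batson, Spielman and Srivastava~\cite{BSS12}. They proved that $O(k/\epsilon^2)$ features suffice for a factor $5+\epsilon$, and raised the possibility of a factor $1+\epsilon$. Cohen, Elder, Musco, Musco and Persu~\cite{CEMMP15} achieved that factor with $O(k/\epsilon^2)$ features. To our knowledge this bound has not been improved, and no matching lower bound was known. It was therefore unclear whether $k/\epsilon^2$ is a property of clustering or of the spectral method, which preserves far more than the costs of partitions. We show that the answer depends on the rank of the data, and we find the whole tradeoff.

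\begin{itemize}
\item {\bf Fewer features than spectral sparsification (Theorem~\ref{thm:upper}).}
For data of rank $\rho\ge k$, we select $O(\sqrt{k\rho\log(1/\epsilon)}/\epsilon)$ features, and never more than $O(k/\epsilon^2)$, that preserve the cost of every $k$-partition within $1\pm\epsilon$. For $\rho=O(k)$, the dependence on $1/\epsilon$ drops from quadratic to almost linear. The algorithm also gains from a decaying spectrum when the rank is full.

\item {\bf A lower bound for the weakest guarantee (Theorem~\ref{thm:weak}).}
There are datasets on which $\Omega(k/\epsilon^2)$ features are needed just to make the optimal clustering of the reduced data a $(1+\epsilon)$-approximation. Unlimited computation and knowledge of the optimal clustering do not help. Hence the bound of~\cite{CEMMP15} is optimal when the rank is unrestricted.

\item {\bf The optimal number of features (Theorem~\ref{thm:strong} and Corollary~\ref{cor}).}
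For preserving all costs, our algorithm is optimal up to an absolute constant for all $\rho\ge k\ge2$ and all small $\epsilon$. In particular, its logarithmic factor is necessary.
\end{itemize}

The algorithm repeatedly perturbs the feature weights at random, so that a constant fraction of them vanish. A structural result (Lemma~\ref{lem:struct}) bounds the error by three seminorms of the perturbation. Two further ingredients make this bound sharp. Lemma~\ref{lem:dict} expresses all differences between $k$ centers through $O(k)$ vectors, with constant loss. Lemma~\ref{lem:part} bounds a Gaussian process indexed by partitions, replacing the usual factor $\sqrt{\log k}$ by one that depends only on the total variance per dimension.

\subsection{Background}

The rows of $A\in\R^{m\times n}$ are $m$ points, and its columns are $n$ features. A $k$-partition $\cS=\{S_1,\dots,S_k\}$ divides the points into $k$ nonempty clusters. Its cost $\F(\cS)$ is the sum of the squared distances from the points to the centroids of their clusters. The least cost is $\Fo$.

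\begin{definition}
A \emph{selection of $r$ features} is a vector $w\in\R_{\ge0}^n$ with at most $r$ nonzero entries. The reduced data consist of the columns $f$ with $w_f>0$, multiplied by $\sqrt{w_f}$. We write $\F_w(\cS)$ for the cost of $\cS$ on the reduced data. The \emph{distortion} $\Delta(w)$ is the least $\epsilon$ such that $|\F_w(\cS)-\F(\cS)|\le\epsilon\F(\cS)$ for every $k$-partition $\cS$.
\end{definition}

Rescaling is also allowed in~\cite{BMD09,BZMD15,BM13,CEMMP15}. If $\Delta(w)\le\epsilon<1$, then any $\gamma$-approximate clustering $\cS$ of the reduced data satisfies
\begin{equation}\label{eq:transfer}
\F(\cS)\le\gamma\,\frac{1+\epsilon}{1-\epsilon}\,\Fo .
\end{equation}

\section{Statement of our main results}

All our bounds are expressed through the function
\[
\psi(k,\rho,r)=\frac1r\sqrt{k\rho\,\ln\big(1+\min\{k,\,r/\rho\}\big)} .
\]
It never exceeds $\sqrt{k/r}$, and it has that order when $\rho\ge r$. Throughout, $c,C>0$ and the constants hidden in $\lesssim$, $\asymp$ and $\Theta$ are absolute.

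\subsection{Selecting the features}

Let $A_\rho$ be a best approximation to $A$ of rank at most $\rho$.

\begin{theorem}\label{thm:upper}
There is a randomized algorithm, running in expected polynomial time, that takes $A$ and integers $r\ge k\ge2$ and returns a selection $w$ of $r$ features such that, for every integer $\rho\ge k$,
\[
\Ex\,\Delta(w)\le C\left(\psi(k,\rho,r)+\sqrt{\frac kr}\cdot\frac{\fn{A-A_\rho}}{\sqrt{\Fo}}\right).
\]
In particular, $\Ex\,\Delta(w)\le C\psi(k,\rho,r)$ if $A$ has rank at most $\rho$.
\end{theorem}

We read $0/0$ as $0$. The running time refers to real arithmetic, with exact singular value decompositions and Gaussian samples.

The rank is at most $m$, so the theorem improves on $O(k/\epsilon^2)$ for every dataset with $m=o(k/\epsilon^2)$ points. For an example with unrestricted rank, suppose that $\fn{A-A_\rho}^2\le(k/\rho)\Fo$ for all $\rho\ge k$. Taking $\rho=\lceil\sqrt{kr}\rceil$ shows that $O(k\epsilon^{-4/3}\log^{2/3}(1/\epsilon))$ features suffice.

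\subsection{Lower bounds}

The first lower bound concerns the problem as posed in~\cite{BM13}: cluster the reduced data optimally, and evaluate that partition on the original data.

\begin{theorem}\label{thm:weak}
Let $\rho\ge k\ge4$ and $k\le r\le ck\rho$. There is a matrix $A$ of rank at most $\rho$ such that, for every selection $w\ne0$ of $r$ features, every optimal $k$-partition $\cS$ of the reduced data satisfies
\[
\F(\cS)\ge\big(1+c\,\psi(k,\rho,r)\big)\Fo .
\]
\end{theorem}

For large $\rho$ the factor is $1+\Omega(\sqrt{k/r})$, which gives the bound $\Omega(k/\epsilon^2)$. For the distortion we cover the remaining parameters as well.

\begin{theorem}\label{thm:strong}
Let $\rho\ge k\ge2$ and $k\le r\le c\rho^2$. There is a matrix $A$ of rank at most $\rho$ for which every selection $w$ of $r$ features has $\Delta(w)\ge c\,\psi(k,\rho,r)$.
\end{theorem}

\begin{corollary}\label{cor}
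Let $\rho\ge k\ge2$ and $0<\epsilon\le c$. The least $r$ such that every matrix of rank at most $\rho$ has a selection of $r$ features with distortion at most $\epsilon$ is
\[
\Theta\left(\min\left\{\frac k{\epsilon^2},\ \ \frac1\epsilon\sqrt{k\rho\,\ln\Big(2+\min\Big\{k,\frac{k}{\rho\epsilon^2}\Big\}\Big)},\ \ \rho^2\right\}\right).
\]
\end{corollary}

\subsection{Discussion}

Boutsidis and Magdon-Ismail distinguish supervised selection, in which a good partition is given, from unsupervised selection. In the range of Theorem~\ref{thm:weak}, and for small error, the two need the same number of features up to a constant factor. Preserving all partitions is then no more expensive than preserving the optimum.

Three limitations should be stated. First, our algorithm is randomized. For $\rho\ge r$ the deterministic algorithm of~\cite{CEMMP15} is already optimal, by our lower bounds, but we do not derandomize the improvement for smaller rank. Second, for $k\le3$ or $r>ck\rho$ we prove optimality only for the distortion. Third, the constants are large, and we have not tried to reduce them.

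\section{Preliminaries}

\subsection{Matrix form of $k$-means}

For a matrix $B$, we write $B_i$ for row $i$ (as a column vector), $B^f$ for column $f$, $\|B\|$ for the spectral norm, and
\[
\rn B=\Big(\sum_i\max_jB_{ij}^2\Big)^{1/2}.
\]
Matrices carry the inner product $\ip B{B'}=\tr(B\T B')$. The indicator matrix $X\in\R^{m\times k}$ of $\cS$ has $X_{ij}=|S_j|^{-1/2}$ for $i\in S_j$ and zeros elsewhere. The matrix $P=XX\T$ is an orthogonal projection of rank $k$. It has nonnegative entries, and its rows sum to one. We have
\[
\F_w(\cS)=\tr\big((I-P)A\diag(w)A\T\big).
\]

\subsection{Gaussian inequalities}

All Gaussian variables are centered. We use four facts from~\cite[Chapter 3]{LT91}, in which $\xi,\eta$ are Gaussian vectors and $g$ is a standard Gaussian vector.
\begin{itemize}
\item (Slepian) If $\Ex\xi_i^2=\Ex\eta_i^2$ and $\Ex\xi_i\xi_j\le\Ex\eta_i\eta_j$ for all $i,j$, then $\Pr(\max\xi_i>\theta)\ge\Pr(\max\eta_i>\theta)$ for all $\theta$.
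\item (Sudakov--Fernique) If $\Ex(\xi_i-\xi_j)^2\le\Ex(\eta_i-\eta_j)^2$ for all $i,j$, then $\Ex\max\xi_i\le\Ex\max\eta_i$.
\item (Sudakov) If $v_1,\dots,v_N$ have pairwise distances at least $a$, then $\Ex\max\ip{v_i}g\gtrsim a\sqrt{\ln N}$.
\item The mean of a seminorm of $g$ is at most $C$ times its median.
\end{itemize}
If $\xi$ is a Gaussian variable of variance $\sigma^2$ and $\theta\ge0$, then
\begin{equation}\label{eq:excess}
\Ex(|\xi|-\theta\sigma)_+^2\le\sigma^2e^{-\theta^2/2},
\end{equation}
because the standard density satisfies $\varphi(t+\theta)\le e^{-\theta^2/2}\varphi(t)$ for $t\ge0$. If $B=\sum_ig_iB^{(i)}$ with symmetric matrices $B^{(i)}$, then
\begin{equation}\label{eq:fourth}
\Ex\tr B^4\le3\tr\big((\Ex B^2)^2\big).
\end{equation}
To see this, expand into the three pairings and use $\tr(QQ'QQ')\le\tr(Q^2Q'^2)$ for symmetric $Q,Q'$.

Talagrand's inequality~\cite{Tal96} says that any law $\mu$ on $\R^q$ can be coupled with $N(0,I)$ so that the mean squared distance is at most $2\,\mathrm{KL}(\mu\,\|\,N(0,I))$. Let $Z$ be a discrete random variable, and apply this to the law of $g$ given each value of $Z$. We obtain a standard Gaussian vector $g'$, \emph{independent of $Z$}, with
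\begin{equation}\label{eq:T2}
\Ex\|g-g'\|^2\le2\,\mathrm I(g;Z),
\end{equation}
where $\mathrm I$ denotes mutual information.

\subsection{Partial coloring}

We use a variant of the random walk of Lovett and Meka~\cite{LM15}. We include a proof because we need to control seminorms that the algorithm cannot evaluate.

\begin{lemma}\label{lem:walk}
Let $H\subseteq\R^q$ be a subspace of dimension at least $0.95q$, and let $b_1,b_2,\dots\in\R^q$ be finitely many vectors with $\sum\|b_i\|^2\le10^{-4}q$. In expected polynomial time one can sample $x\in H\cap[-1,1]^q$ such that:
\begin{enumerate}
\item $x$ and $-x$ have the same law;
\item $|\ip{b_i}x|\le1$ for all $i$, and at least $3q/4$ coordinates of $x$ are $\pm1$;
\item $\Ex N(x)\le20\,\Ex N(g)$ for every seminorm $N$, where $g$ is standard Gaussian on $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K\subseteq H$ be the polytope defined by $|x_f|\le1$ and $|\ip{b_i}x|\le1$. Put $L=6\cdot10^4q$, $a_0=10/\sqrt L$ and $x^{(0)}=0$. Let $H_t$ be the subspace of $H$ orthogonal to the normals of all constraints that are tight at $x^{(t)}$. For $0\le t<L$, draw a standard Gaussian $\zeta_t$ on $H_t$. Let $a$ be the largest number in $[0,a_0]$ for which both points $x^{(t)}\pm a\zeta_t$ lie in $K$, and set $x^{(t+1)}=x^{(t)}+a\zeta_t$. The walk is a symmetric martingale in $K$, and the spaces $H_t$ decrease.

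Let $\Phi$ be convex. The step length is an even function of $\zeta_t$, and $\Phi(z+a\zeta)+\Phi(z-a\zeta)$ is nondecreasing in $a\ge0$. So replacing $a$ by $a_0$ cannot decrease the conditional mean of $\Phi(x^{(t+1)})$. By Jensen's inequality, neither can completing $\zeta_t$ to a standard Gaussian on $H$. Since $z\mapsto\Ex\Phi(z+a_0g)$ is again convex, induction gives
\begin{equation}\label{eq:convex}
\Ex\Phi(x^{(L)})\le\Ex\Phi(10g).
\end{equation}
In particular, the expected number of $i$ with $|\ip{b_i}{x^{(L)}}|=1$ is at most $100\sum\|b_i\|^2\le q/100$.

Call a step short if $a<a_0$. In a short step, at least one of the two equally likely signs of $\zeta_t$ lowers $\dim H_t$. So the expected number of short steps is at most $2q$. By $\Ex\|\zeta_t\|^4\le3q^2$ and Cauchy--Schwarz,
\[
q\ge\Ex\|x^{(L)}\|^2\ge a_0^2\Big(L\,\Ex\dim H_L-\sqrt{3q^2L\cdot2q}\Big)=100\,\Ex\dim H_L-q .
\]
Thus $\Ex\dim H_L\le0.02q$. At least $\dim H-\dim H_L$ constraints are tight at the end, so on average at least $0.92q$ coordinates are $\pm1$. By Markov's inequality, at least $3q/4$ are, with probability at least $1/2$. Repeat the walk until this happens. Conditioning on this event preserves symmetry and at most doubles $\Ex N(x^{(L)})$, so \eqref{eq:convex} gives the last claim.
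\end{proof}

\section{A structural bound for the distortion}

\subsection{Reduction to three seminorms}

There are about $k^2$ directions between $k$ points. The next lemma replaces them by $O(k)$ vectors.

\begin{lemma}\label{lem:dict}
Given a set $Z$ of at most $k$ points in $\R^n$, one can compute in polynomial time a matrix $D$ with $O(k)$ rows and $\fn D^2=O(k)$ such that, for all $p,q\in Z$, we have $p-q=D\T\alpha$ for some $\alpha$ with $\|\alpha\|_1\le\|p-q\|$.
\end{lemma}

\begin{proof}
If $|Z|\le200$, take all normalized differences as rows. Otherwise, let $B_p$ consist of the $200$ points of $Z$ nearest to $p$, including $p$, and let $r_p$ be the largest distance from $p$ to a point of $B_p$. Scan the points by increasing $r_p$, and keep $p$ if $B_p$ is disjoint from the sets of all points kept earlier. The set $Z'$ of kept points has size at most $|Z|/200$. Every $p$ has a point $p'\in Z'$ with $\|p-p'\|\le2r_p$.

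Construct $D'$ for $Z'$ recursively. The rows of $D$ are the rows of $10D'$ and the vectors $8(p-q)/\|p-q\|$, for $p\in Z$ and $q\in B_p\cup\{p'\}$ with $q\ne p$. The claim is clear if $q\in B_p$ or $p\in B_q$. Otherwise $r_p,r_q\le\ell:=\|p-q\|$, so $\|p'-q'\|\le5\ell$. The decomposition
\[
p-q=(p-p')+(p'-q')+(q'-q)
\]
then gives $\|\alpha\|_1\le2\ell/8+5\ell/10+2\ell/8=\ell$. We added at most $200|Z|$ rows, and $\fn D^2\le12800|Z|+100\fn{D'}^2$. By induction, $D$ has at most $400|Z|$ rows and $\fn D^2\le25600|Z|$.
\end{proof}

Fix a partition of cost $O(\Fo)$, which can be found in polynomial time~\cite{JV01}, and let $P_0$ be its projection. Write
\[
M=P_0A,\qquad E=A-M,\qquad\text{so that}\quad\fn E^2\lesssim\Fo .
\]
The matrix $M$ has at most $k$ distinct rows. Let $D$ be given by Lemma~\ref{lem:dict} for these rows. For a diagonal matrix $G$, define
\[
N_1(G)=\max_{u,v}|(DGD\T)_{uv}|,\qquad N_2(G)=\rn{EGD\T},\qquad N_3(G)=\max_P|\tr(PEGE\T)|,
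\]
where $P$ ranges over the projections of $k$-partitions.

\begin{lemma}\label{lem:struct}
If $G=\diag(w)-I$ satisfies $\tr(EGE\T)=0$, then
\[
\Delta(w)\lesssim N_1(G)+\frac{N_2(G)}{\sqrt{\Fo}}+\frac{N_3(G)}{\Fo}.
\]
\end{lemma}

\begin{proof}
Fix $\cS$ with projection $P$, and put $\mu=\fn{(I-P)M}$. Then $\mu\le\sqrt{\F(\cS)}+\fn E\lesssim\sqrt{\F(\cS)}$, and $\mu^2=\frac12\sum_{i,l}P_{il}\|M_i-M_l\|^2$. Expanding $A=M+E$ gives
\[
\F_w(\cS)-\F(\cS)=\tfrac12\sum_{i,l}P_{il}(M_i-M_l)\T G(M_i-M_l)+2\sum_{i,l}P_{il}(M_i-M_l)\T GE_i-\tr(PEGE\T).
\]
We bound the three terms in absolute value. By Lemma~\ref{lem:dict}, the first is at most $\mu^2N_1(G)$. The second is at most $2\sum_{i,l}P_{il}\|M_i-M_l\|\,\|DGE_i\|_\infty\le2\sqrt2\,\mu N_2(G)$, by Cauchy--Schwarz. The third is at most $N_3(G)$. The lemma follows from $\Fo\le\F(\cS)$.
\end{proof}

\subsection{Gaussian estimates}

For a Gaussian matrix $\Gamma$, let $\sigma(W)$ be the standard deviation of $\ip\Gamma W$. We call $\Gamma$ \emph{$\nu$-bounded} if $\sigma(W)\le\fn W$ for every $W$ and $\Ex\fn\Gamma^2\le\nu$. Its entries may be correlated. In this subsection $U\in\R^{m\times\rho}$ satisfies $\|U\|\le1$.

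\begin{lemma}\label{lem:row}
If $\Gamma$ is $\nu$-bounded and has $\rho$ rows, then $\Ex\rn{U\Gamma}\lesssim\sqrt{\rho\ln(1+\nu/\rho)}$.
\end{lemma}

\begin{proof}
The entry $(U\Gamma)_{ij}$ has standard deviation $\sigma_{ij}\le\|U_i\|$. Also $\sum\sigma_{ij}^2\le\nu$ and $\sum\|U_i\|^2\le\rho$. Hence
\[
\rn{U\Gamma}\le\theta\sqrt\rho+\Big(\sum_{i,j}\big(|(U\Gamma)_{ij}|-\theta\sigma_{ij}\big)_+^2\Big)^{1/2}.
\]
Take $\theta^2=2\ln(1+\nu/\rho)$. By \eqref{eq:excess}, the last sum has mean at most $\nu\rho/(\nu+\rho)\le\rho\ln(1+\nu/\rho)$.
\end{proof}

\begin{lemma}\label{lem:part}
Let $\rho\ge k\ge2$, and let $\Gamma\in\R^{\rho\times\rho}$ be symmetric and $\nu$-bounded. With $X$ ranging over the indicator matrices of $k$-partitions,
\[
\Ex\max_X\big|\tr(X\T U\Gamma U\T X)\big|\lesssim\sqrt{k\rho\,\ln\big(1+\min\{k,\nu/\rho\}\big)} .
\]
\end{lemma}

The difficult case is $\nu/\rho\ll k$, where we cannot afford the $\log k$ bits that name the cluster of a point. We will sample the points, and then merge the clusters at random into fewer buckets, with random signs. This gives an unbiased estimate of the maximum that reveals little about $\Gamma$.

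\begin{proof}
Put $t=\nu/\rho$ and $Y=U\T X$. Then $\|Y\|\le1$, $Y$ has rank at most $k$, and the trace equals $\ip\Gamma{YY\T}$.

If $t\le2$, the bound $|\ip\Gamma{YY\T}|\le\sqrt k\fn\Gamma$ suffices. If $t\ge k$, let $\Gamma_0$ be a standard Gaussian $\rho\times k$ matrix. Since $\fn{YY\T-Y'{Y'}\T}\le2\fn{Y-Y'}$, the Sudakov--Fernique inequality, with $Y=0$ added to the index set, gives
\[
\Ex\max_X|\ip\Gamma{YY\T}|\le4\,\Ex\max_X|\ip{U\Gamma_0}X|\le4\sqrt k\,\Ex\rn{U\Gamma_0}.
\]
The last step holds because each row of $X$ has one nonzero entry. Lemma~\ref{lem:row} with $\nu=k\rho$ finishes this case. From now on, $2<t<k$.

\medskip\noindent\emph{Step 1: directions of small variance.}
Let $V=\Ex\Gamma^2$, so that $\tr V\le\nu$. Let $h=\min\{\rho,\lceil kt^2\rceil\}\ge k$. Let $\Pi$ project onto the top $h$ eigenvectors of $V$, and put $\Pi'=I-\Pi$ and $B=\Pi'\Gamma\Pi'$. If $h=\rho$, then $B=0$. Otherwise $\Ex B^2\preceq\Pi'V\Pi'$ has norm at most $\nu/h$, and \eqref{eq:fourth} gives $\Ex\tr B^4\le3\nu^2/h\le3\rho^2/k$. By H\"older's inequality for Schatten norms,
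\[
\Ex\max_X|\ip B{YY\T}|\le k^{3/4}(\Ex\tr B^4)^{1/4}\lesssim\sqrt{k\rho}.
\]
Put $p_i=\frac12(I+\Pi')U_i$ and $q_i=\Pi U_i$. Given a partition, let $j(i)$ be the cluster of point $i$, let $\phi_i=|S_{j(i)}|^{-1/2}$, and set
\[
y_j=\sum_{i\in S_j}\phi_ip_i,\qquad z_j=\sum_{i\in S_j}\phi_iq_i .
\]
Then $\sum\phi_i^2=k$ and $\ip{\Gamma-B}{YY\T}=2\sum_jy_j\T\Gamma z_j$. Each of the matrices $\sum p_ip_i\T$, $\sum q_iq_i\T$, $\sum y_jy_j\T$ and $\sum z_jz_j\T$ is at most $I$. In particular, for every $z$,
\begin{equation}\label{eq:bessel}
\sum_i\sigma(p_iz\T)^2\le z\T Vz,\qquad\sum_j\sigma(y_jz\T)^2\le z\T Vz .
\end{equation}
Write $\Gamma=\mathcal Tg$, with $\mathcal T$ linear and $g$ standard Gaussian. Then $\sigma(W)=\|\mathcal T^*W\|$, and we use this formula for random $W$ too. Choose the partition, as a function of $g$, to maximize $|\sum_jy_j\T\Gamma z_j|$. Negate all $y_j$ if the sum is negative. It remains to prove that $\Ex\sum_jy_j\T\Gamma z_j\lesssim\sqrt{k\rho\ln t}$.

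\medskip\noindent\emph{Step 2: sampling.}
Define
\[
\alpha_i^2=\|q_i\|^2+\frac h\nu\,q_i\T Vq_i,\qquad\tau=\sqrt{k/h},\qquad\lambda_i=\phi_i\alpha_i/\tau .
\]
Indices with $\alpha_i=0$ are omitted from the sampling. We have
\begin{equation}\label{eq:lambda}
\sum\alpha_i^2\le2h,\qquad\sum\lambda_i\le2h,\qquad\sum\lambda_i^2/\alpha_i^2\le h,
\end{equation}
where the middle bound is by Cauchy--Schwarz. Given $g$, draw independent Poisson variables $\xi_i$ with means $\lambda_i$, and put $\tilde z_j=\tau\sum_{i\in S_j}\xi_iq_i/\alpha_i$. Conditionally on $g$, the mean of $\tilde z_j$ is $z_j$, and the mean of $\sum_j\tilde z_j\tilde z_j\T$ is $\sum_jz_jz_j\T+\tau^2\sum_i\lambda_iq_iq_i\T/\alpha_i^2$. Therefore
\begin{equation}\label{eq:moments}
\Ex\sum_j\|\tilde z_j\|^2\le3k,\qquad\Ex\sum_j\tilde z_j\T V\tilde z_j\le\nu+2k\nu/h\le3\nu .
\end{equation}

\medskip\noindent\emph{Step 3: merging clusters.}
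Let $b=\lceil\nu/k\rceil$. Give each cluster $j$ a uniform bucket $\pi(j)\in\{1,\dots,b\}$ and a uniform sign $s_j$, all independent. Define
\[
\zeta_a=\sum_{j:\,\pi(j)=a}s_j\tilde z_j,\qquad W=\sum_js_jy_j\zeta_{\pi(j)}\T .
\]
Then $\Ex[W\mid g]=\sum_jy_jz_j\T$, so our goal is to bound $\Ex\ip\Gamma W$. The products $s_js_l$ with $j<l$ are orthonormal and have mean zero. By \eqref{eq:bessel} and \eqref{eq:moments},
\begin{equation}\label{eq:varW}
\Ex\,\sigma(W)^2\le\Ex\Big\|\sum_jy_j\tilde z_j\T\Big\|_{\mathrm F}^2+\frac2b\,\Ex\sum_{j\ne l}\sigma(y_j\tilde z_l\T)^2\le3k+\frac{6\nu}b\le9k .
\end{equation}

Let $Z$ be the array whose entry $(i,a,s)$ is $\xi_i$ if $(a,s)=(\pi(j(i)),s_{j(i)})$, and is zero otherwise. The vectors $\zeta_a$ are functions of $Z$. Given $g$, the buckets and the signs, the entries of $Z$ are independent Poisson variables. The information $\mathrm I(g;Z)$ is at most the expected divergence of this conditional law from any fixed law. Take the law with independent Poisson entries of means $\alpha_i^2/(2b)$. The divergence between Poisson laws of means $\lambda$ and $\lambda'$ is $\lambda\ln(\lambda/\lambda')-\lambda+\lambda'$. So \eqref{eq:lambda} and $\ln x\le x$ give
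\[
\mathrm I(g;Z)\le\Ex\sum_i\Big(\lambda_i\ln\frac{2b\lambda_i}{\alpha_i^2}+\alpha_i^2\Big)\le2h\ln(2b)+3h .
\]
Since $h\le2kt^2$, we have $b\le2t\rho/k\le4t^3\rho/h$. Also $h\ln(\rho/h)\le\rho$. Hence $\mathrm I(g;Z)\lesssim\rho\ln t$.

\medskip\noindent\emph{Step 4: decoupling.}
Take $g'$ as in \eqref{eq:T2}, and let $\Gamma'=\mathcal Tg'$. By Cauchy--Schwarz and \eqref{eq:varW},
\[
\Ex\ip{\Gamma-\Gamma'}W=\Ex\ip{g-g'}{\mathcal T^*W}\le\sqrt{2\,\mathrm I(g;Z)\cdot9k}\lesssim\sqrt{k\rho\ln t}.
\]
Put $\sigma_{ia}=\sigma(p_i\zeta_a\T)$ and $\theta=\sqrt{2\ln t}$. Then
\begin{equation}\label{eq:last}
\ip{\Gamma'}W\le\sum_i\phi_i\big|p_i\T\Gamma'\zeta_{\pi(j(i))}\big|\le\theta\sum_i\phi_i\sigma_{i,\pi(j(i))}+\sqrt k\Big(\sum_{i,a}\big(|p_i\T\Gamma'\zeta_a|-\theta\sigma_{ia}\big)_+^2\Big)^{1/2}.
\end{equation}
The matrix $\Gamma'$ is independent of the $\zeta_a$. By \eqref{eq:excess}, \eqref{eq:bessel} and \eqref{eq:moments}, the sum over $i,a$ has mean at most $t^{-1}\Ex\sum_a\zeta_a\T V\zeta_a\le3\nu/t=3\rho$.

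For the other sum, write $\zeta_{\pi(j)}=s_j\tilde z_j+o_j$, where $o_j$ comes from the other clusters in the same bucket. Then $\sigma_{i,\pi(j)}\le\|p_i\|\|\tilde z_j\|+\sigma(p_io_j\T)$. By Cauchy--Schwarz,
\begin{align*}
\Ex\sum_i\phi_i\|p_i\|\|\tilde z_{j(i)}\|&\le\Big(\sum_i\|p_i\|^2\cdot\Ex\sum_j\|\tilde z_j\|^2\Big)^{1/2}\le\sqrt{3k\rho},\\
\Ex\sum_i\phi_i\,\sigma(p_io_{j(i)}\T)&\le\Big(\frac kb\,\Ex\sum_{i,l}\sigma(p_i\tilde z_l\T)^2\Big)^{1/2}\le\sqrt{3k\nu/b}\le\sqrt{3k\rho}.
\end{align*}
Thus the mean of \eqref{eq:last} is $O(\sqrt{k\rho\ln t})$, as required.
\end{proof}

\section{Proofs of Main Theorems}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\psi(\nu)=\psi(k,\rho,\nu)$. For $\nu\ge k$ we have $\psi(\nu)\gtrsim k/\nu$. By concavity of $\nu\mapsto\ln(1+\min\{k,\nu/\rho\})$, the function $\sqrt\nu\,\psi(\nu)$ is nonincreasing. If $r<200$, then $\psi(r)\gtrsim1$ and $w=0$ meets the bound. Otherwise we run the following algorithm.

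\begin{framed}
\noindent{\bf Algorithm 1: Feature selection by repeated rounding}

\noindent{\bf Input:} $A\in\R^{m\times n}$, number of clusters $k$, number of features $r\ge\max\{k,200\}$.

\noindent{\bf Output:} a selection $w$ of $r$ features.

\smallskip\noindent Compute $E$ and $D$ as in Section 4.1, and set $w=(1,\dots,1)$. While $w$ has $\nu>r$ nonzero entries, perform the following round.
\begin{enumerate}
\item Put $\beta_1=4\fn D^2/\nu$, $\beta_3=4\fn E^2/\nu$ and $\beta_2=\sqrt{\beta_1\beta_3}$. Let $J$ be the set of features with $w_f>0$, $w_f\|D^f\|^2\le\beta_1$ and $w_f\|E^f\|^2\le\beta_3$.
\item For $x\in\R^J$, let $G(x)$ be diagonal, with entries $w_fx_f$ on $J$ and zeros elsewhere. Define the linear maps $T_1x=DG(x)D\T$, $T_2x=EG(x)D\T$ and $T_3x=EG(x)E\T$.
\item Let $H$ consist of the $x$ that satisfy $\sum_fx_f=\tr T_1x=\tr T_3x=0$ and, for $i=2,3$, are orthogonal to the right singular vectors of $T_i$ with singular value above $10\beta_i$.
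\item Sample $x$ by Lemma~\ref{lem:walk}, taking the entries of $T_1x/(100\beta_1)$ as the functionals $\ip{b_i}x$. Replace $w_f$ by $w_f(1+x_f)$ for $f\in J$.
\end{enumerate}
\end{framed}

\paragraph{Progress.}
The trace constraints maintain $\sum_fw_f\|D^f\|^2=\fn D^2$ and $\sum_fw_f\|E^f\|^2=\fn E^2$. By Markov's inequality, $q:=|J|\ge\nu/2\ge100$. The map $T_i$ sends each coordinate vector to a matrix of Frobenius norm at most $\beta_i$, so its squared singular values sum to at most $q\beta_i^2$. Hence $H$ has codimension at most $2q/100+3\le0.05q$, and $\sum\|b_i\|^2\le10^{-4}q$. So Lemma~\ref{lem:walk} applies. (If $D$ is empty, there are no $b_i$.)

The coordinates of $x$ sum to zero, and at most $q/4$ of them differ from $\pm1$. Therefore at least $q/4\ge\nu/8$ of them equal $-1$. Each round thus multiplies the size of the support by at most $7/8$, and there are $O(\log n)$ rounds.

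\paragraph{The error of one round.}
Fix $\rho\ge k$. Let $U\in\R^{m\times\rho}$ hold the top $\rho$ left singular vectors of $E$, padded with zero columns if necessary, and let $R=E-UU\T E$. Since $(I-P_0)A_\rho$ has rank at most $\rho$, we have $\fn R\le\fn{A-A_\rho}$. Condition on the weights at the start of a round, and put $\eta^2=\sum_fw_f\|R^f\|^2$.

By construction, $N_1(G(x))\le100\beta_1\lesssim k/\nu\lesssim\psi(\nu)$. If $E=0$, then $N_2$ and $N_3$ vanish, so assume $E\ne0$. By Lemma~\ref{lem:walk}, it suffices to bound their means with $x$ replaced by a standard Gaussian $g$ on $H$.

The matrix $U\T(T_3g)U/(10\beta_3)$ is $\nu$-bounded. The matrix $U\T(T_2g)/(10\beta_2)$ has $O(k\rho)$ entries, so it is $\min\{\nu,O(k\rho)\}$-bounded. The remaining parts of $T_2g$ and $T_3g$ satisfy
\begin{align*}
\Ex\fn{T_2g-UU\T(T_2g)}^2&\le\sum_{f\in J}w_f^2\|R^f\|^2\|D^f\|^2\le\beta_1\eta^2,\\
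\Ex\fn{T_3g-UU\T(T_3g)UU\T}^2&\le\sum_{f\in J}4w_f^2\|R^f\|^2\|E^f\|^2\le4\beta_3\eta^2 .
\end{align*}
Apply Lemmas~\ref{lem:row} and~\ref{lem:part} to the main parts. For the remaining parts use $\rn B\le\fn B$ and $|\tr(PB)|\le\sqrt k\fn B$. Since $\beta_1\lesssim k/\nu$, $\beta_2\lesssim\sqrt{k\Fo}/\nu$ and $\beta_3\lesssim\Fo/\nu$, we obtain
\begin{equation}\label{eq:round}
\Ex\left[N_1(G(x))+\frac{N_2(G(x))}{\sqrt{\Fo}}+\frac{N_3(G(x))}{\Fo}\right]\lesssim\psi(\nu)+\sqrt{\frac k\nu}\,\frac\eta{\sqrt{\Fo}} .
\end{equation}

\paragraph{Summing over rounds.}
The final matrix $\diag(w)-I$ is the sum of the matrices $G(x)$, and it meets the trace condition of Lemma~\ref{lem:struct}. The values of $\nu$ decrease geometrically and exceed $r$. Hence $\sum\psi(\nu)\lesssim\psi(r)$ and $\sum\sqrt{k/\nu}\lesssim\sqrt{k/r}$ on every run.

Each $x$ has a symmetric law, so $\eta^2$ is a nonnegative martingale across rounds, starting at $\fn R^2$. By the maximal inequality, $\Pr(\max\eta>\lambda\fn R)\le\lambda^{-2}$, whence $\Ex\max\eta\le2\fn R$. Summing \eqref{eq:round} and applying Lemma~\ref{lem:struct} proves the theorem. \qed

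\subsection{A building block for the lower bounds}\label{sec:block}

\begin{lemma}\label{lem:angle}
If $s\le e^d$, there are matrices $U_1,\dots,U_s\in\R^{256d\times d}$ with orthonormal columns such that $\|U_i\T U_j\|\le1/2$ for $i\ne j$.
\end{lemma}

\begin{proof}
Choose the matrices independently and uniformly. For fixed unit vectors $x,x'$, the spherical cap bound gives $\Pr(\ip{U_ix}{U_jx'}>1/4)\le e^{-256d/32}$. The norm $\|U_i\T U_j\|$ is at most twice the maximum of this inner product over a $1/4$-net, which has at most $9^d$ points. Finally, $s^2\,81^de^{-8d}<1$.
\end{proof}

From here on, $U_i$ denotes one of these matrices. A \emph{block} consists of $s$ \emph{strips}, each of $d\ge2$ features. Strip $i$ is assigned a matrix $U_i$, with repetitions allowed. Its \emph{anchor} $a_i$ is the unit vector that equals $d^{-1/2}$ on the strip and is zero elsewhere. Let $Q=I-\frac1d\mathbf 1\mathbf 1\T$. For $y\in\R^{256d}$, the \emph{noise vector} $e(y)$ equals $QU_i\T y/\sqrt{sd}$ on strip $i$. It is orthogonal to every anchor.

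Selection destroys this orthogonality. Write $\ip p{p'}_w=\sum_fw_fp_fp'_f$. Let $w^{(i)}$ be the restriction of $w$ to strip $i$, and let $\omega_i=\|a_i\|_w^2$ be its mean. Then
\[
\ip{a_i}{e(y)}_w=\ip{v_i}y,\qquad\text{where }v_i=\frac{U_iQw^{(i)}}{d\sqrt s}.
\]
Call a strip \emph{sparse} if at most $d/2$ of its features are selected. At most $2r/d$ strips are not sparse. For a sparse strip, Cauchy--Schwarz gives $\|Qw^{(i)}\|^2=\|w^{(i)}\|^2-d\omega_i^2\ge d\omega_i^2$, so
\begin{equation}\label{eq:v}
\|v_i\|\ge\omega_i/\sqrt{sd}.
\end{equation}

We let $y$ range over a finite set $\mathcal Y=-\mathcal Y$ with three properties.
\begin{enumerate}
\item[(a)] Every coordinate of $e(y)$ has mean square at most $2/(sd)$ on $\mathcal Y$.
\item[(b)] Every coordinate of $e(y)$ takes more than $k$ values on $\mathcal Y$.
\item[(c)] For every intersection of at most $k$ closed halfspaces, the fraction of $\mathcal Y$ in it is within $1/(100k)$ of its standard Gaussian measure.
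\end{enumerate}
A Gaussian sample of any large enough size, together with its negative, has these properties with positive probability. For (c), this is the uniform law of large numbers for classes of finite VC dimension~\cite{VC71}.

\subsection{Proof of Theorem~\ref{thm:weak}}

\paragraph{The dataset.}
For a small constant $c_0\le1/8$, set
\[
d=\lceil32r/k\rceil,\qquad s=\max\{2,\lceil256dk/\rho\rceil\},\qquad\delta=c_0\sqrt{\frac{\ln s}{sd}} .
\]
Then $s\le256d\le e^d$. The assumptions $k\ge4$ and $r\le ck\rho$ give $s\le k/2$. Since $d\asymp r/k$ and $s\asymp1+r/\rho$, we have $\delta\asymp\psi(k,\rho,r)$.

Take $\lfloor k/(2s)\rfloor$ blocks on disjoint features, each using the $s$ distinct matrices of Lemma~\ref{lem:angle}. The number $k'$ of strips lies between $k/4$ and $k/2$. For every strip $i$ and every $y\in\mathcal Y$, include the \emph{light point} $\delta a_i+e(y)$, with the noise in the block of $i$. Let $m_0$ be the number of light points, and put
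\[
\Lambda_1=\lceil240m_0^2/\delta\rceil,\qquad\Lambda_2=\lceil32m_0\Lambda_1/\delta\rceil .
\]
Add $k$ \emph{heavy locations}. These are the anchors $a_i$, with $\Lambda_2$ copies each, and the points $2a_i$ and the first $k-2k'$ of the points $3a_1,4a_1,\dots$, with $\Lambda_1$ copies each. The rank is at most $k/2+256dk/(2s)\le\rho$.

Assigning each light point to its own anchor gives total squared distance $F_0\le3m_0$, by (a), and $\Fo\le F_0$. Assigning a light point to any other heavy location increases its squared distance by at least $2\delta$.

Fix $w\ne0$, and let $\cS$ be optimal for the reduced data. We may assume $\F(\cS)\le2F_0$, since otherwise we are done. By (b), $\F_w(\cS)>0$. In the reduced data, every point is assigned to a nearest centroid. Moreover, equal points share a cluster. Indeed, if two equal points were in different clusters, moving one of them would lower the cost unless both centroids were equal to that point. In that case we could merge the two clusters for free and use the spare cluster to lower the cost.

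A cluster with two heavy locations has original cost at least $\Lambda_1/2>2F_0$. So each cluster contains exactly one heavy location. Call a light point \emph{correct} if it lies in the cluster of its own anchor.

\paragraph{The centroids stay at the anchors.}
In this paragraph all distances are in $\|\cdot\|_w$. Let $L$ be the largest distance from a light point to its centroid. The deviations from a centroid sum to zero. Hence a heavy location with $\Lambda$ copies lies within $m_0L/\Lambda$ of its centroid. In particular $L>0$, since $\F_w(\cS)>0$.

Let strip $i_0$ attain $\omega=\min_i\omega_i$. Reassign the cluster of $2a_{i_0}$, which has at most $2\Lambda_1$ points, to the centroid of the cluster of $a_{i_0}$. This raises the cost by at most
\[
2\Lambda_1\big(\sqrt\omega+2m_0L/\Lambda_1\big)^2\le4\Lambda_1\omega+L^2/2 .
\]
Now give the light point that attains $L$ a cluster of its own. It was at distance at least $L$ from every centroid, so this saves at least $L^2$. By optimality, $L^2\le8\Lambda_1\omega$. In particular $\omega>0$.

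Each anchor is within $\kappa=m_0L/\Lambda_2\le L$ of its centroid. If a light point $p$ lies in the cluster of $a_i$, then $\|p-a_i\|_w\le2L$, and $\|p-a_i\|_w\le\|p-a_j\|_w+2\kappa$ for every $j$. Hence
\[
\|p-a_i\|_w^2-\|p-a_j\|_w^2\le8\kappa L\le64m_0\Lambda_1\omega/\Lambda_2\le2\delta\omega .
\]
Expanding the left side shows that a correct point $\delta a_i+e(y)$ satisfies
\begin{equation}\label{eq:correct}
\ip{v_j-v_i}y+\tfrac12(\omega_i-\omega_j)\le2\delta\omega_i\qquad\text{for every strip $j$ in the block of $i$.}
\end{equation}

\paragraph{Many light points are incorrect.}
In a given block, let $I$ be the set of sparse strips for which at least $90\%$ of the light points are correct. We claim that $|I|\le s/2$. Suppose $I\ne\emptyset$, and choose $i\in I$ with the largest $\omega_i$. By (c), a standard Gaussian $y$ satisfies \eqref{eq:correct} with probability at least $0.89$.

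For $j\in I$, the event $\ip{v_j-v_i}y\ge0$ has probability at least $1/2$. So \eqref{eq:correct} forces $\omega_j\ge(1-4\delta)\omega_i\ge\omega_i/2$. For distinct $j,l\in I$, Lemma~\ref{lem:angle} and \eqref{eq:v} then give
\[
\|v_j-v_l\|^2\ge\|v_j\|\|v_l\|\ge\omega_i^2/(4sd).
\]
By Sudakov's inequality, the seminorm $\max_{j\in I}|\ip{v_j-v_i}y|$ has mean $\gtrsim\omega_i\sqrt{\ln|I|/(sd)}$. On the other hand, \eqref{eq:correct} holds for both $y$ and $-y$ with probability at least $0.78$. Since $\omega_i\ge\omega_j$ on $I$, the median of the seminorm is at most $2\delta\omega_i$. It follows that $\ln|I|\lesssim c_0^2\ln s$. For small $c_0$ we get $|I|<\sqrt s$, and hence $|I|\le s/2$.

At most $2r/d\le k'/4$ strips are not sparse. So for at least $k'/4$ strips, more than $10\%$ of the light points are incorrect. In total, at least $m_0/40$ light points are incorrect.

Finally, consider a cluster in the original space, with heavy location $z$. Its cost is $\sum_p\|p-z\|^2$ minus $\|\sum_p(p-z)\|^2$ divided by its size. At most $m_0$ terms are nonzero, so by Cauchy--Schwarz the cost is at least $(1-m_0/\Lambda_1)\sum_p\|p-z\|^2$. Therefore
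\[
\F(\cS)\ge\Big(1-\frac\delta{240}\Big)\Big(F_0+\frac{\delta m_0}{20}\Big)\ge\Big(1+\frac\delta{120}\Big)F_0\ge\Big(1+\frac\delta{120}\Big)\Fo .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:strong}}

We will show that if $\rho\ge1024k$ and $r\le2^{-16}\rho^2$, then some matrix of rank at most $\rho$ forces
\begin{equation}\label{eq:goal}
\Delta(w)\gtrsim\frac{\sqrt{k\rho\ln k}}{k\rho+r}.
\end{equation}
This implies the theorem, as follows. Let $c_1$ be the constant in Theorem~\ref{thm:weak}. If $k\ge4$ and $r\le c_1k\rho$, use that theorem and \eqref{eq:transfer}, noting that $\Delta(0)=1$. In all other cases, $k\le r\le c\rho^2$ implies $\rho\ge1024k$ when $c$ is small. If $k\ge4$ and $r>c_1k\rho$, then \eqref{eq:goal} is the desired bound. If $k\le3$, then $\psi\asymp\sqrt{\min\{\rho,r\}}/r$, and we apply \eqref{eq:goal} with $\min\{\rho,1024r\}$ in place of $\rho$.

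\paragraph{The dataset.}
Put $h=k-1$, $d=\lfloor\rho/512\rfloor$, $u=\max\{4,\lceil8r/(hd)\rceil\}$ and $s=hu$. Take one block of $s$ strips, divided into $h$ groups of $u$ strips. Each group uses one matrix from Lemma~\ref{lem:angle}, and different groups use different matrices. Let $N=|\mathcal Y|$ be a multiple of $32s$, and let $\mu=N/s$.

The data are the points $e(y)$ for $y\in\mathcal Y$, then $\mu$ copies of each $a_i$ and each $-a_i$, and finally $\Lambda$ copies of the origin, for a large $\Lambda$. The points sum to zero, and the rank is at most $s+256d\le\rho$. Since $s\asymp k+r/\rho$ and $d\asymp\rho$, the bound \eqref{eq:goal} is equivalent to
\begin{equation}\label{eq:goal2}
\Delta:=\Delta(w)\gtrsim\frac1s\sqrt{\frac{h\ln(2h)}d}.
\end{equation}
We may assume $\Delta\le1/2$. Then the mean $\bar\omega$ of the $\omega_i$ is positive. By (a), $\sum_p\|p\|_w^2\le4N\bar\omega$, and this bounds every reduced cost. Consequently,
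\begin{equation}\label{eq:tie}
\F(\cS)=\F(\cS')\quad\Longrightarrow\quad|\F_w(\cS)-\F_w(\cS')|\le2\Delta\F(\cS)\le16\Delta N\bar\omega .
\end{equation}

\paragraph{Most strips carry weight.}
For a set $I$ of $h$ strips, form one cluster from the copies of each $a_i$ with $i\in I$, and a last cluster from all other points. The original cost does not depend on $I$. The reduced cost is a constant minus $(\mu+\mu^2/(m-h\mu))\sum_{i\in I}\omega_i$.

Suppose that $h$ strips have $\omega_i<\bar\omega/2$. Comparing them in \eqref{eq:tie} with the $h$ heaviest strips gives $\Delta\ge h/(32s)$, which implies \eqref{eq:goal2}. So we may assume that at least $s-h-2r/d\ge s/2$ strips are sparse and have $\omega_i\ge\bar\omega/2$.

In group $j$, choose signs $\varepsilon_i$ so that $\bar v_j=\sum_i\varepsilon_iv_i$ has $\|\bar v_j\|^2\ge\sum_i\|v_i\|^2$, with both sums over the group. This is possible because random signs give equality on average. By Cauchy--Schwarz and \eqref{eq:v},
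\begin{equation}\label{eq:vbar}
\sum_{j=1}^h\|\bar v_j\|\ge\frac1{\sqrt u}\sum_{i=1}^s\|v_i\|\ge\frac{\bar\omega}4\sqrt{\frac hd}.
\end{equation}

\paragraph{Two partitions of equal cost.}
Write $\bar v_j=\|\bar v_j\|n_j$, where $n_j$ is a unit vector in the range of the matrix of group $j$. Then $\ip{n_j}{n_l}\le1/2$ for $j\ne l$. Let $g_0,\dots,g_h$ be independent standard Gaussians, and define $\theta$ by $\Pr(g_0>\sqrt2\,\theta)=1/(4h)$. Thus $\theta\gtrsim\sqrt{\ln(2h)}$. For a nonempty set $J$ of groups and a standard Gaussian $y$, Slepian's inequality gives
\[
\Pr\Big(\max_{j\in J}\ip{n_j}y>\theta\Big)\ge\Pr\Big(\max_{j\in J}\frac{g_0+g_j}{\sqrt2}>\theta\Big)\ge\frac12\Big(1-\Big(1-\frac1{4h}\Big)^{|J|}\Big)\ge\frac{|J|}{16h}.
\]
By (c), the corresponding fraction of $\mathcal Y$ is at least $|J|/(32h)$. Hall's theorem now gives disjoint sets $\mathcal Y_j\subseteq\mathcal Y$ of size $N/(32h)$, with $\ip{n_j}y>\theta$ on $\mathcal Y_j$.

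Define $\cS^+$ and $\cS^-$ as follows. For $j\le h$, cluster $j$ of $\cS^\pm$ consists of the copies of $\varepsilon_ia_i$ for $i$ in group $j$, and the points $\pm e(y)$ for $y\in\mathcal Y_j$. It has $33N/(32h)$ points. The last cluster contains the rest. The reflection that fixes the anchors and negates their orthogonal complement permutes the data and exchanges the two partitions. So $\F(\cS^+)=\F(\cS^-)$.

The reduced cost of a partition is $\sum_p\|p\|_w^2-\sum_j\|\sum_{p\in S_j}p\|_w^2/|S_j|$. At most $3N$ points are nonzero, so the term of the last cluster lies between $0$ and $12N^2\bar\omega/\Lambda$. In the other clusters, only the products of anchors with noise vectors differ between the two partitions. By \eqref{eq:vbar},
\[
\F_w(\cS^-)-\F_w(\cS^+)\ge\frac{4\mu\theta}{33}\sum_j\|\bar v_j\|-\frac{12N^2\bar\omega}\Lambda\ge\frac{N\bar\omega\,\theta}{66s}\sqrt{\frac hd},
\]
once $\Lambda$ is large enough. The choice of $\Lambda$ does not depend on $w$. With \eqref{eq:tie}, this proves \eqref{eq:goal2}. \qed

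\subsection{Proof of Corollary~\ref{cor}}

The matrices $A^f(A^f)\T$ span a space of dimension at most $\rho(\rho+1)/2$. By Carath\'eodory's theorem for cones, some selection of that many features has $A\diag(w)A\T=AA\T$, and hence distortion zero.

Let $r_0$ be the smaller of the first two terms in the corollary, and put $z=k/(\rho\epsilon^2)$. If $z\le1$, then $r_0\asymp k/\epsilon^2\le\rho$. If $z>1$, then $r_0/\rho\asymp\sqrt{z\ln(2+\min\{k,z\})}$. In both cases $\psi(k,\rho,r_0)\asymp\epsilon$ and $r_0\gtrsim k/\epsilon$.

Recall that $\sqrt r\,\psi(k,\rho,r)$ is nonincreasing in $r$. So Theorem~\ref{thm:upper} shows that $O(r_0)$ features suffice. For a small constant $c'$, Theorem~\ref{thm:strong} shows that $r=\lfloor c'\min\{r_0,\rho^2\}\rfloor$ features do not suffice, provided $r\ge k$. If $r<k$ and $\epsilon$ is small enough, then $c'\rho^2<k\le\rho$. In that case $\rho=O(1)$, and the lower bound is trivial. \qed

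\section{Related work}

The closest results are those of~\cite{BMD09,BZMD15,BM13,CEMMP15}, described in the introduction. They treat $k$-means as a constrained low rank approximation problem, and the selection of~\cite[Theorem 15]{CEMMP15} preserves the cost of every projection of rank $k$. Our gain comes from the special form of the projections that arise from partitions. The splitting $A=M+E$ into centroids and residuals was used in~\cite{CEMMP15} to analyze random projections.

If linear combinations of features are allowed, then $O(\log(k/\epsilon)/\epsilon^2)$ dimensions suffice~\cite{MMR19}; deterministic constructions are studied in~\cite{CSS23}. For selecting points instead of features, a lower bound of $\Omega(k/\epsilon^2)$ is proved in~\cite{CLSS22}. Quadratic dependence on $1/\epsilon$ is also necessary for sparsifying all cuts of a graph~\cite{ACK16}. These lower bounds concern different problems. Linear dependence on $1/\epsilon$, with logarithmic factors in the size of the graph, is known for sketches that answer each query separately~\cite{ACK16} and for preserving effective resistances~\cite{CGP18}.

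Several of our tools adapt existing ideas. Sparsification by repeated partial coloring is the approach of Reis and Rothvoss~\cite{RR20}. Restricting the walk to a large subspace on which a quadratic form is small is common in discrepancy theory; see Lau, Wang and Zhou~\cite{LWZ25} for its use in sparsification. The set $Z'$ in Lemma~\ref{lem:dict} is a density net in the sense of Chan, Dinitz and Gupta~\cite{CDG06}. The proof of Lemma~\ref{lem:part} combines Maurey's sampling method~\cite{Pis81}, the signed hashing of CountSketch~\cite{CCF02}, and the use of mutual information to bound the bias of an adaptive choice, as in Russo and Zou~\cite{RZ16}.

\end{document}
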